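# Unscrambling without learning: the query complexity of decoding quasichaotic scramblers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information scrambled by an unknown $n$-qubit Clifford circuit doped with $t$ $T$ gates can be retrieved by first learning a Clifford decoder with $\mathrm{poly}(n,2^t)$ queries [arXiv:2212.11338]. We ask whether the learning is necessary, and show that it is not. Three forward queries give a heralded decoder that matches the learned one in fidelity and acceptance probability, and two queries do not suffice. Deterministic decoding of an $|A|$-qubit message takes $\Theta(|A|+t)$ queries, independently of $n$. Learning a decoder instead takes $\Theta(|A|+|C|)$ queries, where $C$ is the inaccessible part of the output. The algorithms run in polynomial time, and the lower bounds hold for adaptive protocols with unlimited quantum memory. The separation rests on a result of independent interest: $k$ forward queries to a random Clifford unitary $U$ reveal the Pauli string $U^\dagger PU$ with probability at most $2^{4k+6-2n}$.

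## I. Introduction

A scrambler spreads locally stored information over a whole system. Recovering that information from a small part of the output is the basic problem of the Hayden–Preskill model of black-hole evaporation [2]. Decoders are normally built from a description of the scrambler. Leone, Oliviero, Lloyd and Hamma [1] removed this assumption for doped Clifford circuits. Their Clifford Completion (CC) algorithm queries the unknown scrambler and learns a Clifford decoder for it.

This procedure first learns and then decodes, and its query cost grows with the size of the black hole even if the message is a single qubit. *Does one have to learn a decoder in order to decode?* We answer this question by determining the query complexity of both tasks. The cost of decoding is set by the message and the doping. The cost of learning is set by the message and the part of the black hole that has not evaporated.

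Section II summarizes the results and Sec. III reviews earlier work. Section IV defines the problem and states the theorems. Section V presents and analyzes the algorithms. The lower bounds are proved in the Appendices.

## II. Overview of the problem and results

The scrambler $U$ maps a message $A$ and a black hole $B$ to a remnant $C$ and radiation $D$. Bob holds $D$ and the early radiation $B'$, which is maximally entangled with $B$. He can apply $U$ to registers of his own, but he has no access to $U^\dagger$, $U^*$ or $U^T$.

The guarantees of Ref. [1] are nontrivial when $t$ is below both $2|C|$ and $2|D|-2|A|$. In that regime, and at constant error, the query costs are as follows.

| Task | Ref. [1] | This work |
|---|---|---|
| Heralded decoding | $O(n^42^{6t})$ | $3$ |
| Deterministic decoding | not treated | $\Theta(\lvert A\rvert+t)$ |
| Learning a decoder | $O(n^42^{6t})$ | $\Theta(\lvert A\rvert+\lvert C\rvert)$ |

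The algorithms use the fact that fourth tensor powers of Pauli strings commute. Bob's three queries and the original scrambling make four uses of $U$. On the joint eigenvalues of these commuting operators, $U^{\otimes4}$ acts as a *classical* channel, which is linear up to noise in at most $t$ dimensions. The early radiation lets Bob set the $B$ part of the input to zero. He therefore has to calibrate only $2|A|+t$ directions.

A learner cannot do this, because its queries end before it receives $B'$. It must know something about the operators $U^\dagger PU$ for Pauli strings $P$ on $D$. We show that forward queries reveal these operators very slowly.

## III. Review of previous results

The decoder of Yoshida and Kitaev [3] uses $U^*$ once in its heralded form. Its deterministic form uses $U^*$ and $U^T$ a total of $O(2^{|A|})$ times. For a known Clifford scrambler, Yoshida [4] replaced postselection by Pauli feedback, an idea that we also use. Reference [5] bounds the circuit size of decoders for black-hole states with little magic.

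An unknown Clifford unitary can be learned with $O(n)$ queries [6, 7]. Bell difference sampling [8] finds approximate stabilizer groups in polynomial time [9], and such groups allow efficient entanglement distillation [10]. Our learner adapts these ideas so that its query cost does not involve $n$. Aguilar, Jerbi, Eisert and Bittel [11] recently learned typical doped circuits with up to $2n$ $T$ gates in polynomial time, from $O(n^2)$ Bell samples. The query costs of all these methods grow with $n$.

Exact complex conjugation of a general unitary needs $2^n-1$ queries [12], and conjugate queries can give exponential advantages [13]. For Clifford unitaries, Montealegre-Mora and Gross [14] gave an efficient black-box conjugation protocol. This is the closest precursor of our three-query decoder, which is built on the four-copy code of Ref. [15]. The new point is that decoding succeeds for non-Clifford scramblers, for which the construction does not implement $U^*$.

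Query lower bounds for black-hole decoding in generic oracle models appear in Refs. [16, 17], and for reversing general unitaries in Ref. [18]. They do not cover the finite Clifford group. Our argument for that group is in the spirit of recording methods [19]. Our hard doped ensemble follows the permutation–phase–Clifford pattern of Ref. [20]. Designs with few $T$ gates are constructed in Refs. [21, 22], the latter also from random linear maps, Toffoli gates and quadratic phases. We prove directly the statement that we need and claim no new bound on designs.

## IV. Decoding an unknown scrambler

### A. Scrambling and Clifford decoders

Let $n=|A|+|B|=|C|+|D|$ with $|A|\ge1$, and write $d=2^n$ and $d_\Lambda=2^{|\Lambda|}$. Hermitian Pauli strings $P_p$ on a subsystem $\Lambda$ are labeled by $p\in\mathbb P(\Lambda)=\mathbb F_2^{2|\Lambda|}$. We write $\mathbb P$ for the labels on all $n$ qubits. The symplectic form is $[p,q]$, and $\perp$ refers to it. Define
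$$c_{pq}=d^{-1}\operatorname{tr}(P_pUP_qU^\dagger),\qquad\text{so that}\qquad U^\dagger P_pU=\sum_qc_{pq}P_q .$$

The scrambler acts on the halves $AB$ of the EPR pairs $|RA\rangle|BB'\rangle$. After $C$ is discarded, the state of $RB'\otimes D$ is
$$\rho_U=\frac1{d\,d_D}\sum_{p\in\mathbb P(D)}\sum_{q\in\mathbb P}c_{pq}\,P_q^T\otimes P_p .\tag{1}$$
Bob acts on $B'D$ and outputs a register $R'$. His fidelity $\mathcal F$ is the overlap of the final state with the EPR pair $|RR'\rangle$.

A circuit is *$t$-doped* if it consists of Clifford gates and at most $t$ $T$ gates. As in Ref. [1], let $G_D$ be the subspace of those $p\in\mathbb P(D)$ for which $U^\dagger P_pU=\pm P_{\hat p}$ is again a Pauli string. The map $p\mapsto\hat p$ is linear and injective. Each $T$ gate imposes one linear condition on a string passing through it, so
$$\dim G_D\ge2|D|-t .\tag{2}$$

Let $\varphi:G_D\to\mathbb P(A)$ send $p$ to the $A$ part of $\hat p$. The truncated out-of-time-order correlator of Ref. [1] is $\Omega_{G_D}=1/|\operatorname{im}\varphi|$. The decoder in Theorem 1 of that paper postselects on an EPR measurement, and its fidelity and acceptance probability are
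$$\mathcal F_{\rm CC}=\frac{|\operatorname{im}\varphi|}{d_A^2},\qquad \mathcal P_{\rm CC}=\frac{|\ker\varphi|}{d_D^2}.\tag{3}$$
We call $U$ *CC-decodable* if $\mathcal F_{\rm CC}=1$, that is, if $\varphi$ is onto.

### B. Query protocols

A *query* is one application of $U$ to an $n$-qubit register, which may be entangled with other registers. Arbitrary operations are allowed between queries. We consider three kinds of protocol.

- A *heralded decoder* accepts with some probability $\mathcal P$, and $\mathcal F$ is conditioned on acceptance.
- A *deterministic decoder* always accepts.
- A *learner* makes all its queries before it receives $B'D$. It may keep an arbitrary quantum memory. It is deterministic unless stated otherwise.

For a random scrambler we write $\bar{\mathcal P}=\mathbb E[\mathcal P]$ and $\bar{\mathcal F}=\mathbb E[\mathcal P\mathcal F]/\bar{\mathcal P}$. Ignoring the radiation gives the trivial fidelity $d_A^{-2}$.

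### C. Main result

> **Main claim:** The number of queries needed to unscramble a quasichaotic circuit does not depend on the size of the black hole. The number needed to learn a decoder does, even for Clifford circuits.

*Remark M1.—* The three decoding queries act coherently on the early radiation and are needed again for each new message. A learned decoder can be reused without further queries.

*Remark M2.—* Our algorithms use only stabilizer operations besides the queries, and they read only the output $D$ of each query. The lower bounds allow full access to the output of every query and unlimited computation.

**Theorem 1 (three queries).** *There is a heralded three-query decoder such that, for every unitary $U$,*
$$\mathcal F=\frac{\sum_{p\in\mathbb P(D)}\sum_{q\in\mathbb P}c_{pq}^4}{d_A^2\sum_{p\in\mathbb P(D)}\sum_{q\in\mathbb P(B)}c_{pq}^4}\ \ge\ \mathcal F_{\rm CC},\qquad \mathcal P\ge\mathcal P_{\rm CC}.\tag{4}$$
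*If $U=U_0W$, with $U_0$ any $t$-doped circuit and $W$ a uniformly random Clifford unitary, then*
$$\bar{\mathcal F}\ge\frac1{1+(4/3)^t\,2^{2|A|-2|D|}} .\tag{5}$$

**Theorem 2 (upper bounds).** *Let $U$ be $t$-doped.*

*(a) For every integer $m\ge0$, a deterministic decoder with $8|A|+4m+3$ queries achieves $\mathcal F\ge\big(1-\frac t{m+1}\big)\mathcal F_{\rm CC}$ in time $\mathrm{poly}(n,m)$.*

*(b) If $U$ is CC-decodable, a learner with $O\big((|A|+|C|+t+\log\epsilon^{-1})/\epsilon\big)$ queries achieves $\mathcal F\ge1-\epsilon$. It outputs a classical description of a Clifford decoder in time $\mathrm{poly}(n,t,1/\epsilon)$.*

**Theorem 3 (lower bounds).** *Consider protocols with $k$ queries. If $U$ is a uniformly random Clifford unitary, then:*

*(a) every learner, heralded or not, has $\bar{\mathcal P}\,(\bar{\mathcal F}-d_A^{-2})\le4^{k+1}/d_C$;*

*(b) every deterministic decoder has $\bar{\mathcal F}\le2^{4k+10-2|A|}$;*

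*(c) for $k\le2$ and $|C|\ge3$, every heralded decoder has $\bar{\mathcal F}\le d_A^{-2}\big(1+O(1/d_C)\big)$, however small $\bar{\mathcal P}>0$ is.*

*Moreover:*

*(d) for $t\le2|C|$ there is an ensemble of $t$-doped circuits, invariant under right multiplication by Clifford unitaries, on which every deterministic decoder has*
$$\bar{\mathcal F}\le d_A^{-2}+4^{k+2}(7/8)^{\lfloor t/14\rfloor}.$$

Parts (a) and (b) follow from the next theorem.

**Theorem 4 (random Clifford unitaries are one-way).** *Fix $v\ne0$ and let $U$ be a uniformly random $n$-qubit Clifford unitary. An algorithm with $k$ queries outputs the label of $U^\dagger P_vU$ with probability at most $2^{4k+6-2n}$.*

**Corollary 1.** *Let $t\le2|C|$ and $t<2|D|-2|A|$, and fix $0<\epsilon\le1/4$. Achieving $\mathcal F\ge1-\epsilon$ on every CC-decodable $t$-doped circuit takes $\Theta(|A|+t)$ queries for a deterministic decoder and $\Theta(|A|+|C|)$ queries for a learner.*

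*Proof.* The upper bounds are Theorem 2. For the lower bounds, note that $U$ fails to be CC-decodable exactly when some nonzero $a\in\mathbb P(A)$ is orthogonal to $\hat G=\{\hat p:p\in G_D\}$. The Clifford group is transitive on nonzero labels. In a right-invariant ensemble, Eq. (2) and a union bound therefore bound the probability of this failure by $2^{2|A|+t-2|D|}\le1/2$.

The protocol thus has $\bar{\mathcal F}\ge3/8\ge d_A^{-2}+1/8$ on the ensembles of Theorem 3. This forces $k\ge|A|/2-O(1)$ and $k\ge t/150-O(1)$. For a learner it also forces $k\ge|C|/2-O(1)$. Finally $k\ge1$, because $\mathbb E\rho_U$ is maximally mixed. ∎

*Remark T1.—* Equation (5) is the fidelity bound of Ref. [1] with $2^t$ replaced by $(4/3)^t$. For a short message and $|D|=n/2$, it stays close to one up to $t\approx2.4\,n$, inside the chaotic regime. As in Ref. [1], the acceptance probability can be exponentially small in $|A|+t$.

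*Remark T2.—* For a CC-decodable Clifford scrambler and a one-qubit message, Theorem 2(a) gives exact recovery with 11 queries. A learner needs at least $|C|/2-O(1)$.

*Remark T3.—* Theorem 4 depends on the direction of time. One use of $U$ and one of $U^\dagger$ determine the label of $U^\dagger P_vU$ with certainty [6].

## V. The four-copy algorithm

### A. Technical preliminaries

The product $P_pP_q$ equals $P_{p+q}$ up to a power of $i$. Hence $q\mapsto P_q^{\otimes4}$ is a representation of $\mathbb P$. Its joint eigenprojectors are
$$\Pi_x=d^{-2}\sum_q(-1)^{[x,q]}P_q^{\otimes4},\qquad\operatorname{tr}\Pi_x=d^2 .$$
We call $x\in\mathbb P$ the *syndrome*. Its $D$ part is read by measuring $X^{\otimes4}$ and $Z^{\otimes4}$ on the four copies of each qubit of $D$.

Define an encoding $\mathcal E$ qubit by qubit. Append two maximally mixed qubits and apply the CNOT circuit
$$|e,f,g\rangle\mapsto|e+f+g,\ e+f,\ e+g\rangle .$$
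This circuit sends $X$ and $Z$ on the first qubit to $X^{\otimes3}$ and $Z^{\otimes3}$. It therefore sends $Y^T=-iXZ$ to $Y^{\otimes3}$, and on $n$ qubits $\mathcal E(P_q^T)=d^{-2}P_q^{\otimes3}$. For the Bell states $\Phi_x=d^{-2}\sum_q(-1)^{[x,q]}P_q\otimes P_q^T$ we obtain
$$(\mathrm{id}\otimes\mathcal E)(\Phi_x)=\Pi_x/d^2 .\tag{6}$$

**Lemma 1.** *Apply $U^{\otimes4}$ to $\Pi_x/d^2$ and measure the syndrome $s$ on $D$. Its distribution is*
$$K(s|x)=d_D^{-2}\sum_{p\in\mathbb P(D)}\sum_q(-1)^{[s,p]+[x,q]}\,c_{pq}^4 .\tag{7}$$
*With probability one,*
$$[s,p]=[x,\hat p]\qquad\text{for all }p\in G_D.\tag{8}$$

*Proof.* Expand both projectors and use $\operatorname{tr}[P_p^{\otimes4}(UP_qU^\dagger)^{\otimes4}]=(d\,c_{pq})^4$. This gives Eq. (7). The mean of $(-1)^{[s,p]}$ is then $\sum_q(-1)^{[x,q]}c_{pq}^4$, which equals $(-1)^{[x,\hat p]}$ for $p\in G_D$. ∎

By Eq. (6), Bob can sample $K(\cdot|x)$ for any chosen $x$ with four queries.

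**Lemma 2.** *If $z_0,\dots,z_m$ are i.i.d. vectors in a space of dimension at most $\Delta$, then $\Pr[z_0\notin\operatorname{span}(z_1,\dots,z_m)]\le\Delta/(m+1)$.*

*Proof.* At most $\Delta$ of the $m+1$ vectors lie outside the span of the others, and the vectors are exchangeable. ∎

### B. The three-query decoder

---

**Input:** the registers $B'D$ and query access to $U$.

**Output:** a register $R'$ and a syndrome $s\in\mathbb P(D)$.

(I) Prepare an EPR pair $|A'R'\rangle$.

(II) Apply $\mathcal E$ to $A'B'$, obtaining three blocks of $n$ qubits.

(III) Apply $U$ to each block.

(IV) Measure the syndrome $s$ of $D$ together with the $D$ outputs of the three blocks.

---

A Bell measurement on $RR'$ commutes with steps (II)–(IV), so we may imagine it performed first. Its outcome $a\in\mathbb P(A)$ is uniform. By entanglement swapping it leaves $AB\otimes A'B'$ in the state $\Phi_a$, where $a$ is extended by zero on $B$. Equation (6) and Lemma 1 give
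$$\Pr[a,s]=d_A^{-2}K(s|a).\tag{9}$$
If Bob applies a correction $P_{a'}$ to $R'$, his fidelity is $\Pr[a'=a]$. Unscrambling has become the classical problem of guessing $a$ from $s$.

*Proof of Theorem 1.* Accept when $s=0$ and apply no correction. By Eq. (9),
$$\mathcal P=d_A^{-2}\sum_aK(0|a),\qquad\mathcal P\mathcal F=d_A^{-2}K(0|0).$$
Summing Eq. (7) over $a$ gives $\mathcal P=d_D^{-2}\sum_{p\in\mathbb P(D)}\sum_{q\in\mathbb P(B)}c_{pq}^4$, and the formula in Eq. (4) follows. Each $p\in\ker\varphi$ contributes one to this sum, so $\mathcal P\ge\mathcal P_{\rm CC}$.

By Eq. (7), $K(0|a)\le K(0|0)$. By Eq. (8), $K(0|a)$ vanishes unless $a\perp\operatorname{im}\varphi$. There are $1/\mathcal F_{\rm CC}$ such $a$, so $\mathcal F\ge\mathcal F_{\rm CC}$.

To prove Eq. (5), let $\Xi=d^{-2}\sum_{p,q\in\mathbb P}c_{pq}^4$. This is the probability that the syndrome on all of $CD$ vanishes when $x=0$. Hence $K(0|0)\ge\Xi$.

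The quantity $-\log_2\Xi$ is the stabilizer entropy of the Choi state, and the bound $\Xi\ge(3/4)^t$ follows from its monotonicity [23]. A direct proof is short. Clifford gates preserve $\Xi$. A final $T$ gate fixes the rows $p$ of $(c_{pq})$ that commute with its $Z$ operator, whose label we call $z$. It mixes the other rows in pairs, $(c,c')\mapsto(c\pm c')/\sqrt2$, which retains at least half of $c^4+c'^4$. The fixed rows carry at least half of $\Xi$, because $d^{-2}\sum_{p,q}(-1)^{[z,p]}c_{pq}^4$ is a probability by Eq. (7) applied to the whole output. So each $T$ gate retains at least $3/4$ of $\Xi$.

Finally let $a\neq0$. Averaging over $W$ replaces $(-1)^{[a,q]}$ by $-1/(d^2-1)$ for every $q\ne0$. Therefore $\mathbb EK(0|a)\le d_D^{-2}$. Substituting into $\bar{\mathcal F}=\mathbb EK(0|0)/\sum_a\mathbb EK(0|a)$ gives Eq. (5). ∎

### C. The deterministic decoder

*Main idea.—* Bob collects input–output pairs of the classical channel until the pair produced by the real run is likely to lie in their span.

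---

(I) For each basis vector $e_i$ of $\mathbb P(A)$, sample $s_i\sim K(\cdot|e_i)$.

(II) Sample $m$ further pairs $(a,s)$ from Eq. (9). Let $L$ be the span of these pairs and of the $(e_i,s_i)$.

(III) Run the three-query decoder and obtain $s$.

(IV) Choose $a'$ uniformly among the solutions of $(a',s)\in L$, or set $a'=0$ if there are none. Apply $P_{a'}$ to $R'$.

---

*Proof of Theorem 2(a).* The algorithm uses $8|A|+4m+3$ queries. For a pair $(a,s)$ with $a=\sum_ia_ie_i$, define the residual $s+\sum_ia_is_i$. By Eq. (8), the residual lies in the orthogonal complement of $G_D$ in $\mathbb P(D)$. This space has dimension at most $t$.

Given the $s_i$, the residuals of step (II) and of the real run are i.i.d. By Lemma 2, the real pair lies in $L$ with probability at least $1-t/(m+1)$. Every element of $L$ satisfies Eq. (8), so any two candidates in step (IV) differ by a vector orthogonal to $\operatorname{im}\varphi$. There are therefore at most $1/\mathcal F_{\rm CC}$ candidates. ∎

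### D. Learning a Clifford decoder

*Main idea.—* A Clifford decoder can be read off from stabilizers of $\rho_U$, and only $O(|C|+t+\log\epsilon^{-1})$ qubits of $B$ are needed to support them. Four-copy samples confine these stabilizers to a small commuting group, which Bob then measures.

Set
$$b=\min\Big\{|B|,\ |C|+\big\lceil\tfrac12(t+\log_2\epsilon^{-1})\big\rceil\Big\},\qquad\Delta=2|A|+2b+t,\qquad m=\lceil(\Delta+1)/\epsilon\rceil .$$

---

(I) Draw a uniformly random Clifford unitary $W$ on $B$ and replace $U$ by $UW$. The decoder will begin by applying $W^T$ to $B'$, which turns $\rho_U$ into $\rho_{UW}$. Let $B_0$ be the first $b$ qubits of $B$, and let $E=AB_0$.

(II) Sample $m$ pairs $z=(x,s)$, with $x$ uniform in $\mathbb P(E)$ and $s\sim K(\cdot|x)$. Let $L\subseteq\mathbb P(E)\oplus\mathbb P(D)$ be their span, and let $H=L\cap L^\perp$.

(III) Prepare $m$ copies of $\rho_U$. On each, measure the commuting operators $P_q\otimes P_p$ with $(q,p)\in H$, acting on $RB_0'\otimes D$. Let $H_1$ be the subspace of $H$ on which all copies give the same outcome.

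(IV) For each qubit $i$ of $R$, find elements of $H_1$ of the forms $X_i\otimes g_i$ and $Z_i\otimes h_i$, where $g_i,h_i$ act on $B_0'D$. Choose their signs so that the observed outcomes are $+1$. Output a Clifford unitary that maps $g_i,h_i$ to $X_i,Z_i$ on $|A|$ qubits, and call these qubits $R'$.

---

*Proof of Theorem 2(b).* The algorithm uses $5m$ queries. Let
$$H_0=\{(\hat p,p):p\in G_D,\ \hat p\in\mathbb P(E)\}.$$
By Eq. (1), its elements stabilize $\rho_U$ up to signs.

First, $H_0$ projects onto $\mathbb P(A)$ except with probability $\epsilon$. Indeed, $\hat G^\perp$ has at most $2^{2|C|+t}$ elements, and CC-decodability says that each nonzero one has a nonzero $B$ part. After step (I), that part vanishes on $B_0$ with probability at most $4^{-b}$, and never if $B_0=B$. If this happens for no element, then $\hat G+\mathbb P(B_0)=\mathbb P$. Every $a\in\mathbb P(A)$ then extends to an element of $\hat G\cap\mathbb P(E)$.

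Second, $H_0\subseteq H$ except with probability $2\epsilon$. Equation (8) gives $H_0\subseteq L^\perp$, and it confines the samples to a space of dimension at most $\Delta$. By Lemma 2 and Markov's inequality, $L$ carries more than half of the law of $z$, except with probability $2\epsilon$.

Let $h=(\hat p_0,p_0)\in H_0$. By Eq. (7), the Fourier coefficient of the law of $z$ at $(q,p)$ is the sum of $c_{pq'}^4$ over those $q'$ whose $E$ part is $q$. Conjugating inside the trace by $P_{p_0}$ shows that $c_{pq'}\ne0$ implies $[p,p_0]=[q',\hat p_0]$. The Fourier transform is thus supported on $h^\perp$, so the law is invariant under translation by $h$. The sets $L$ and $L+h$ both have probability above $1/2$, and therefore $h\in L$.

When both events hold, $H_0\subseteq H_1$, and the elements required in step (IV) exist. They commute, so the $g_i,h_i$ obey the commutation relations of the $X_i,Z_i$. The Clifford unitary of step (IV) therefore exists and is found by linear algebra.

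Its fidelity is at least the probability that a fresh copy of $\rho_U$ reproduces the observed outcomes on $H_1$. This happens whenever the fresh outcome vector, in a basis of $H$, lies in the affine span of the $m$ earlier ones. By Lemma 2, applied with a constant coordinate appended, it fails with probability at most $(\Delta+1)/(m+1)\le\epsilon$. Altogether $\mathcal F\ge1-4\epsilon$, and we rescale $\epsilon$. ∎

## VI. Conclusions

Reference [1] showed that unscrambling requires only the action of the scrambler on its preserved Pauli strings. We have shown that this action can be used without being learned. Three further runs of the dynamics, combined with the early radiation, reduce recovery to a linear problem of dimension at most $2|A|+t$. Each $T$ gate adds a constant number of queries, and in the worst case this cost cannot be avoided. Storing a decoder in advance costs a number of queries at least proportional to the size of the remaining black hole, even with quantum memory.

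We have not optimized the constants or the dependence on $\epsilon$. The cost of deterministic decoding for $t\ge2|D|-2|A|$, where Eq. (5) still allows heralded recovery, remains open.

## Appendix A: Proof of Theorem 4

Let $\mathcal C$ be the finite group generated by the Hadamard, phase and CNOT gates. It contains the unitaries
$$\tau_{p,\pm}=(1\pm iP_p)/\sqrt2,\qquad p\in\mathbb P .$$
Equip functions on $\mathcal C$ with the norm $\|f\|^2=\mathbb E_U|f(U)|^2$. Let $\mathcal M_j$ be the span of the matrix entries of $U^{\otimes j}$. The translations $(\mathsf L_gf)(U)=f(gU)$ and $(\mathsf R_gf)(U)=f(Ug)$ are unitary on $\mathcal M_j$, and left translations commute with right translations. They act componentwise on vector-valued functions.

On $\mathcal M_j$ define
$$N_j^x=2^{j/2}\,\mathbb E_{p,\pm}\,(-1)^{[x,p]}\,\mathsf L_{\tau_{p,\pm}} .$$
This operator is self-adjoint because $\tau_{p,-}=\tau_{p,+}^{-1}$. Let $\mathcal G_j\subseteq\mathcal M_j$ be spanned by the eigenvectors of $N_j^v$ with eigenvalue below $1/2$. It plays the role of the subspace in which the answer has not been found.

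Let $w(U)$ be the label of $U^\dagger P_vU$, and let $\mathbf 1_w$ denote multiplication by the indicator of $w(U)=w$. Put $\delta_j=4^j/d$. The claimed bound is $(8\delta_k)^2$, so we may assume $\delta_k\le1/8$. We first state three lemmas, for $j\le k$, and deduce the theorem from them.

**Lemma 3.** *We have $N_j^0\ge1-\delta_j$, and the spectrum of $N_j^v$ lies in $[-3\delta_j,3\delta_j]\cup[1-3\delta_j,\infty)$.*

**Lemma 4.** *For $f\in\mathcal G_j$ and every $w$, $\|\mathbf 1_wf\|^2\le2^{j+3}d^{-2}\|f\|^2$.*

**Lemma 5.** *Let $j<k$, let the vector-valued function $\psi$ have components in $\mathcal G_j$, and put $\phi(U)=(U\otimes1)\psi(U)$. The part of $\phi$ orthogonal to $\mathcal G_{j+1}$ has norm at most $12\delta_j\|\psi\|$.*

**Proof of Theorem 4.** Purify the algorithm. Its state after $j$ queries is a function of $U$ with norm one and components in $\mathcal M_j$. The initial state is constant, and it lies in $\mathcal G_0$ because $N_0^v=0$.

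Operations independent of $U$ commute with the projection onto $\mathcal G_j$, and a query preserves norms. By Lemma 5, the part of the final state $\psi$ orthogonal to $\mathcal G_k$ has norm at most $\sum_{j<k}12\delta_j\le4\delta_k$.

Let $\{Q_w\}$ be the final projective measurement. The success probability is $\|\Theta\psi\|^2$, where $\Theta=\sum_w\mathbf 1_w\otimes Q_w$ is a projector. By Lemma 4, $\Theta$ maps the $\mathcal G_k$ part of $\psi$ to a vector of squared norm at most $2^{k+3}d^{-2}\le(3\delta_k)^2$. Hence $\|\Theta\psi\|\le7\delta_k$. ∎

**Proof of Lemma 3.** The operator $N_j^x$ sends the function $\operatorname{tr}(FU^{\otimes j})$ to $\operatorname{tr}(F\nu U^{\otimes j})$, where
$$\nu=2^{j/2}\,\mathbb E_{p,\pm}(-1)^{[x,p]}\tau_{p,\pm}^{\otimes j}=\sum_{|I|\text{ even}}(-1)^{|I|/2}\,\Pi_x^I,\qquad\Pi_x^I=\mathbb E_p(-1)^{[x,p]}P_p^{\otimes I}.$$
Here $I$ runs over subsets of the $j$ copies. Every polynomial that annihilates $\nu$ annihilates $N_j^x$, so it suffices to locate the spectrum of $\nu$.

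Suppose $|I|\equiv2\pmod4$. Then $\Pi_x^I$ is a tensor product of $n$ factors $\frac14(1+\xi+\zeta-\xi\zeta)$, where $\xi=\pm X^{\otimes I}$ and $\zeta=\pm Z^{\otimes I}$ commute. Each factor has eigenvalues $\pm1/2$, so $\|\Pi_x^I\|=1/d$. These terms together have norm at most $\delta_j$.

If $4$ divides $|I|$, then $\Pi_x^I$ is a projector. Let $\nu_0\ge0$ be the sum of these projectors. Two of them commute when $|I\cap I'|$ is even. When it is odd, $P_p^{\otimes I'}\Pi_x^I=\Pi_{x+p}^IP_p^{\otimes I'}$. In that case $\Pi_x^I\Pi_x^{I'}\Pi_x^I=d^{-2}\Pi_x^I$, and so $\|\Pi_x^I\Pi_x^{I'}\|\le1/d$.

It follows that $\nu_0^2\ge\nu_0-\delta_j$. Each eigenvalue of $\nu_0$ is therefore at most $2\delta_j$ or at least $1-2\delta_j$. For $x=0$, the term $I=\emptyset$ gives $\nu_0\ge1$. Both claims now follow from $\|\nu-\nu_0\|\le\delta_j$. ∎

**Proof of Lemma 4.** The family $\{\tau_{p,\pm}\}$ is invariant under conjugation, so $N_j^0$ commutes with $N_j^v$ and preserves $\mathcal G_j$. On $\mathcal G_j$, Lemma 3 gives $N_j^0-N_j^v\ge1-4\delta_j\ge1/2$. Thus $f=(N_j^0-N_j^v)f'$ with $\|f'\|\le2\|f\|$. Explicitly,
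$$f(U)=2^{j/2}\,\mathbb E_\tau f'(\tau U),$$
where $\tau=\tau_{p,\pm}$ has a random sign and $p$ is uniform among the $d^2/2$ labels with $[v,p]=1$. Jensen's inequality and a change of variables give
$$\|\mathbf 1_wf\|^2\le2^j\,\mathbb E_U\Big[|f'(U)|^2\,\Pr_\tau[w(\tau^{-1}U)=w]\Big].$$
For these $p$ we have $\tau P_v\tau^\dagger=\pm P_{v+p}$. Hence $w(\tau^{-1}U)$ is the label of $U^\dagger P_{v+p}U$, which equals $w$ for at most one $p$. The probability above is at most $2/d^2$. ∎

**Proof of Lemma 5.** We abbreviate $U\otimes1$ to $U$. By definition,
$$(N_{j+1}^v\phi)(U)=2^{j/2}\,\mathbb E_{p,\pm}(-1)^{[v,p]}\,(1\pm iP_p)\,U\,\psi(\tau_{p,\pm}U).$$
The term containing $1$ is $U(N_j^v\psi)(U)$. By Lemma 3 it has norm at most $3\delta_j\|\psi\|$.

In the other term, move the signed Pauli string through $U$. This is a bijection of signed strings. If the new label is $q$, then $[v,p]=[w(U),q]$. The term becomes $U\sum_w(\mathbf 1_w\Gamma_w\psi)(U)$, where
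$$\Gamma_w=2^{j/2}\,\mathbb E_{q,\pm}(-1)^{[w,q]}\,(\pm iP_q)\,\mathsf R_{\tau_{q,\pm}}$$
and $P_q$ acts on the query register.

Parseval's identity gives $\sum_w\|\Gamma_w\psi\|^2\le2^j\|\psi\|^2$. Right translations preserve $\mathcal G_j$, so Lemma 4 applies to each $\Gamma_w\psi$. The indicators have disjoint supports, so this term has squared norm at most $2^{2j+3}d^{-2}\|\psi\|^2\le(3\delta_j)^2\|\psi\|^2$.

Altogether $\|N_{j+1}^v\phi\|\le6\delta_j\|\psi\|$. The lemma follows because $N_{j+1}^v\ge1/2$ on the orthogonal complement of $\mathcal G_{j+1}$. ∎

## Appendix B: Proof of Theorem 3

### 1. Learning: part (a)

Let $\mu_U$ be the state of the learner's memory, and put $\mu=\mathbb E\mu_U$. Define the positive operators $\mu_{pq}^\pm=\mathbb E[\mu_U\,\mathbf 1(c_{pq}=\pm1)]$. By Eq. (1), the average state of the memory and $RB'D$ differs from $\mu\otimes1/(d\,d_D)$ by the traceless operator
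$$\Upsilon=\frac1{d\,d_D}\sum_{0\ne p\in\mathbb P(D)}\sum_q(\mu_{pq}^+-\mu_{pq}^-)\otimes P_q^T\otimes P_p .$$

Hölder's inequality gives $\|\Upsilon\|_1^2\le\operatorname{tr}\xi\,\|\xi^{-1/4}\Upsilon\xi^{-1/4}\|_2^2$ for $\xi=\mu\otimes1$, with inverses taken on the support. Hence
$$\|\Upsilon\|_1^2\le\sum_{p\ne0}\sum_q\big\|\mu^{-1/4}(\mu_{pq}^+-\mu_{pq}^-)\mu^{-1/4}\big\|_2^2\le\sum_{p\ne0}\sum_q\big\|\mu^{-1/4}(\mu_{pq}^++\mu_{pq}^-)\mu^{-1/4}\big\|_2^2 .$$
For fixed $p$, the last sum over $q$ is the probability that the measurement $\{\mu^{-1/2}(\mu_{pq}^++\mu_{pq}^-)\mu^{-1/2}\}_q$ on the memory returns the label of $U^\dagger P_pU$. Theorem 4 now gives $\frac12\|\Upsilon\|_1\le4^{k+1}/d_C$.

The quantity $\bar{\mathcal P}(\bar{\mathcal F}-d_A^{-2})$ is the expectation, in the average state, of an observable with spectrum in $[-d_A^{-2},1-d_A^{-2}]$. That expectation vanishes when $R$ is maximally mixed and uncorrelated with the rest. It is therefore at most $\frac12\|\Upsilon\|_1$. ∎

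### 2. Message size: part (b)

Write $U=U_0(W\otimes1_B)$, with $U_0$ and $W$ independent uniformly random Clifford unitaries on $AB$ and $A$. We use the decoder to find the label $w$ of $W^\dagger P_vW$.

Draw $U_0$ and prepare $|RA\rangle|BB'\rangle$. Apply $W$ and then $P_v$ to $A$, and apply $U_0$. Run the decoder, answering each of its queries with one query to $W$. Finally measure $RR'$ in the Bell basis.

We have $P_vW=\pm WP_w$, and $P_w$ can be moved from $A$ to $R$. The outcome is therefore $w$ with probability $\bar{\mathcal F}$. Theorem 4, on $|A|$ qubits and with $k+1$ queries, gives the claim. ∎

### 3. Moments of the scrambler

For the remaining parts, count the original scrambling as the first of $r=k+1$ calls. Call $j$ has input $X_j$ and output $Y_j=C_jD_j$. Let
$$J=\mathbb E\,|U\rangle\!\rangle\langle\!\langle U|^{\otimes r},\qquad|U\rangle\!\rangle=\sum_x|x\rangle\otimes U|x\rangle,\qquad\Sigma=\sum_{\sigma\in S_r}\sigma_X\otimes\sigma_Y\ge0 .$$
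We use the standard description of adaptive circuits [24]. The unnormalized accepted state of $RR'$ is $\omega(J)$, where $\omega$ is a positive linear map fixed by the decoder. It has two further properties.

**(P1)** The operator $\omega(J)$ depends only on $\operatorname{tr}_{C_1}J$. If this partial trace acts as the identity on $X_1$, then $\omega(J)$ has the form $1_R\otimes\omega'$, and so has fidelity $d_A^{-2}$ after normalization. This holds because the first call acts on halves of EPR pairs, which identifies $X_1$ with $RB'$, and because Bob touches neither $R$ nor $C_1$.

**(P2)** Suppose positive operators satisfy $J^{(0)}=1$ and $\operatorname{tr}_{Y_j}J^{(j)}=\kappa_jJ^{(j-1)}\otimes1_{X_j}$. Then $\operatorname{tr}\omega(J^{(r)})=\prod_j\kappa_j$ for every deterministic decoder. This is the normalization of quantum combs.

### 4. Two queries: part (c)

Adding dummy queries if necessary, take $r=3$. The Clifford group is a unitary 3-design [25]. The Weingarten formula [26] therefore gives
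$$J=d^{-3}\,\mathcal Z^{-1}\Sigma,\qquad\mathcal Z=\sum_\sigma d^{\,\mathrm{cycles}(\sigma)-3}\sigma_Y .$$
The operator $\mathcal Z$ commutes with $\Sigma$, and $\|\mathcal Z-1\|\le4/d$.

Let $\Sigma'=1+(23)_X\otimes(23)_Y$, and let $\mathsf S_i$ exchange $X_1D_1$ with $X_iD_i$. Then $\operatorname{tr}_{C_1}\Sigma=(d_C+\mathsf S_2+\mathsf S_3)\Sigma'$, and the two factors commute. Consequently
$$\frac{d_C-2}{1+4/d}\,\Sigma'\ \le\ d^3\operatorname{tr}_{C_1}J\ \le\ \frac{d_C+2}{1-4/d}\,\Sigma' .$$
Since $\Sigma'$ acts as the identity on $X_1$, positivity of $\omega$ and (P1) give
$$\bar{\mathcal F}\le d_A^{-2}\,\frac{(d_C+2)(1+4/d)}{(d_C-2)(1-4/d)} .\qquad∎$$

### 5. Doping: part (d)

Put $\ell=\lfloor t/14\rfloor$ and $\theta=(7/8)^\ell$. Since $\ell\le|C|/7$, both $2^{-(n-\ell)}$ and $1/d_C$ are at most $\theta$. We may assume $4^{r+1}\theta<1$, since otherwise the claim is trivial.

Define a random permutation $\pi$ of $\mathbb F_2^n$. First apply a uniformly random affine bijection. Then, for $i=n-\ell+1,\dots,n$ in turn, add $\alpha_i\beta_i$ to bit $i$. Here $\alpha_i,\beta_i$ are independent uniformly random affine functions of the current bits $1,\dots,i-1$. Each step is either affine or a Toffoli gate conjugated by affine gates. Thus $\pi$ needs at most $7\ell$ $T$ gates and no ancillas.

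The hard ensemble is
$$U=S\,F_2\,\pi_2\,F_1\,\pi_1\,W ,$$
with all factors independent. The unitary $W$ is a uniformly random Clifford, and $\pi_1,\pi_2$ are copies of $\pi$. Each $F_i$ is the diagonal Clifford unitary $(-1)^{f_i}$ for a uniformly random polynomial $f_i$ of degree at most two. The map $S$ is a uniformly random affine bijection. This ensemble is $t$-doped and right-invariant.

Let $\Lambda_Y$ project onto the tuples of output basis states whose $C$ parts are affinely independent, and put $J_*=d^{-r}\Lambda_Y\Sigma\ge0$.

**Lemma 6.** *The images under $\pi$ of any $h$ distinct points are affinely independent, except with probability $2^h\theta$.*

**Lemma 7.** *For the ensemble above, $J\ge(1-3\cdot4^r\theta)\,J_*$.*

**Proof of part (d).** In the support of $\Lambda_Y$ the $C$ parts are distinct. Tracing out $C_j$ therefore kills every term of $J_*$ with $\sigma(j)\ne j$. Taking $j=1$ shows that (P1) applies to $J_*$.

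Tracing out the last output, and iterating, shows that (P2) applies with $\kappa_1=1$ and $\kappa_j=1-2^{j-2}/d_C$ for $j\ge2$. The product of these numbers is at least $1-2^r/d_C\ge1-4^r\theta$. Lemma 7 and positivity of $\omega$ now bound the probability of failure:
$$1-\bar{\mathcal F}\ge(1-3\cdot4^r\theta)(1-4^r\theta)(1-d_A^{-2}).$$
Hence $\bar{\mathcal F}\le d_A^{-2}+4^{r+1}\theta$. ∎

**Proof of Lemma 6.** After the affine bijection, the points are distinct on their first $n-\ell$ bits, except with probability $\binom h22^{-(n-\ell)}\le2^{h-1}\theta$. Assume that they are.

Just before bit $i$ is updated, let $V\subseteq\mathbb F_2^h$ consist of the evaluations, on the $h$ points, of the affine functions of bits $1,\dots,i-1$. This space contains the constants and separates the points. If it were closed under pointwise products, it would be all of $\mathbb F_2^h$.

If $V$ is proper, there is thus a linear functional $\lambda$ that vanishes on $V$ while $(\alpha,\beta)\mapsto\lambda(\alpha\beta)$ is a nonzero bilinear form on $V$. Such a form takes each value with probability at least $1/4$. Whatever the old values of bit $i$ are, the updated bit enlarges $V$ with probability at least $1/4$.

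The expectation of $2^{\operatorname{codim}V}-1$ therefore shrinks by a factor of at least $7/8$ at each step. It starts below $2^{h-1}$, so the final $V$ is proper with probability at most $2^{h-1}\theta$. The images are affinely independent exactly when the final $V$ is $\mathbb F_2^h$. ∎

**Proof of Lemma 7.** First omit $W$, and fix $\pi_1,\pi_2,S$. For a tuple $x=(x_1,\dots,x_r)$ write $y=\pi_1(x)$ and $z=\pi_2(y)$. Averaging over $F_1$ and $F_2$ turns the moment operator into
$$\sum_{x\sim x'}|x,Sz\rangle\langle x',Sz'| .$$
Here $x\sim x'$ means that $\sum_if(y_i)=\sum_if(y_i')$ and $\sum_if(z_i)=\sum_if(z_i')$ for every $f$ of degree at most two. This is an equivalence relation, and each class contributes a positive operator of rank one.

Call $x$ *isolated* if $y$ and $z$ are affinely independent, and no point of the affine span of $y$ other than the $y_i$ is sent by $\pi_2$ into the affine span of $z$.

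The class of an isolated tuple consists exactly of its $r!$ rearrangements. To see this, let $\mathsf Y$ be the matrix with columns $(1,y_i)$. If $x\sim x'$, then $\mathsf Y\mathsf Y^T=\mathsf Y'\mathsf Y'^T$. Since $\mathsf Y$ has full column rank, $\mathsf Y^T$ is onto, and $\mathsf Y\mathsf Y^T$ has the same $r$-dimensional column space as $\mathsf Y$. Hence the $y_i'$ are distinct points of the affine span of $y$. Likewise the $z_i'$ lie in the affine span of $z$. Isolation forces $y'$ to be a rearrangement of $y$.

The affine span of $y$ has at most $2^{r-1}$ points. Apply Lemma 6 to $x$, to $y$, and to $y$ together with each further point of its span. A fixed tuple with distinct entries fails to be isolated with probability at most
$$2\cdot2^r\theta+2^{r-1}2^{r+1}\theta\le2\cdot4^r\theta .$$

Discard all classes that are not isolated, and average over $S$, $\pi_1$ and $\pi_2$. For isolated $x$, the tuple $Sz$ is uniform among affinely independent tuples, so it takes each such value with probability at least $d^{-r}$. Keep only the values in the support of $\Lambda_Y$. The moment operator without $W$ is then at least
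$$(1-2\cdot4^r\theta)\,\Lambda_XJ_* ,$$
where $\Lambda_X$ projects onto tuples of distinct inputs.

Restoring $W$ conjugates the inputs by $(W^T)^{\otimes r}$. This leaves $J_*$ unchanged and replaces $\Lambda_X$ by its twirl $\bar\Lambda_X$, which commutes with $J_*$. The Clifford group is a 2-design, so the twirl of $\sum_x|xx\rangle\langle xx|$ is at most $2/(d+1)$. Summing over pairs of inputs gives $\bar\Lambda_X\ge1-r^2/d\ge1-4^r\theta$, and the lemma follows. ∎
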